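# Summing Multi-Component Floats Accurately without Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-component floats (MCF) bring high precision to GPUs because they are built from ordinary additions. However, known ways of summing them compare or inspect the data, lose accuracy under cancellation, or take quadratically many operations. In this paper, we show that a fixed sequence of $O(n\log n)$ floating-point additions and subtractions computes a faithfully rounded sum of any $n$ floats, however badly they cancel. The sequence is a network of Two-Sum gates of polylogarithmic depth, and it is the same for every precision $p\ge5$ and every exponent range. Its length is optimal up to a constant, even among programs that may also compare and branch. More generally, $O(n\log n+m\log^2m)$ gates produce the leading $m$ non-overlapping components of the exact sum. As an application, we obtain accurate distances and coordinate updates in hyperbolic space at a cost nearly linear in the number of components.

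## 1 Introduction

Hyperbolic embeddings represent hierarchies well, but the precision they require grows with the distance from the origin [14]. Yu and De Sa [19] supply this precision on GPUs by storing each coordinate as an unevaluated sum of $m$ ordinary floats. They work in the upper-half space model, where the dangerous operations are sums and differences, and they prove that points are stored accurately out to a radius proportional to $m$.

Accurate storage leaves open the cost of accurate arithmetic. The linear-time addition routine of [19] returns first component $0$ on the inputs $(1,2^{-200})$ and $(-1,0)$, so its output must be renormalized. The renormalization routine branches on the data, and its guarantee assumes an ordered input.

The algorithms best suited to data-parallel hardware execute the same additions on every input. Their standard form is a network of Two-Sum gates, each of which replaces two floats by their rounded sum and its exact error [20]. Such a network resembles a sorting network, but its gates alter the values being sorted. To our knowledge, the best general networks that withstand arbitrary cancellation have quadratic size.

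In this paper, we show that **a fixed sequence of additions can sum accurately at the cost of sorting**. We make the following contributions:

- We give lower bounds in section 3 and section 4. Faithful summation needs $\Omega(n\log n)$ operations, and no network of linear size adds two $m$-component numbers into normalized form.
- We construct in section 5 a network of $O(n\log n+m\log^2m)$ gates that returns the leading $m$ components of any sum of $n$ floats. This is optimal for all $m\le n/\log n$, and within one logarithm of optimal for all $m$.
- We derive error bounds for computations in the upper-half space model in section 6.

## 2 Related Work

Priest [12] and Shewchuk [16] developed the arithmetic of expansions, including summation in $O(n\log n)$ steps by merging. Other accurate methods sort by exponent [3], or iterate for a time that depends on the condition number [13]. Goodrich and Eldawy [4] sum faithfully with $O(n\log n)$ work on a parallel random-access machine that reads exponents. All of these inspect the data. A compare-and-select instruction can hide such inspection from the control flow, since it allows sorting the inputs before any of them is altered. Our networks use no such instruction.

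Among algorithms that use only additions, $K$-fold compensated summation [9] has an error that grows with the condition number. Iterating Shewchuk's Grow-Expansion removes this dependence at quadratic cost, as we recall in Lemma 2. Renormalization is studied further in [5, 8, 18], and van Spengler and Mettes [17] apply expansions to tree embeddings. Zhang and Aiken [20, 21] formalize Two-Sum networks and verify efficient ones for a few components by computer. They point out that accumulation is harder than sorting because gates modify their inputs. Kornerup et al. [7] show that branch-free round-to-nearest additions cannot round a sum of three floats correctly when exponents are unbounded.

Our construction borrows expander halvers, and working sets that shrink geometrically on a tree, from the sorting network of Ajtai, Komlós and Szemerédi (AKS) and its simplifications [1, 10, 15]. Sorting with random faults was studied in [2]; the faults we face are determined by the input. Our final recursion resembles the oblivious simulation of Pippenger and Fischer [11].

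## 3 The Cancellation Problem

**Floating-point model.** A *float* is a number $j2^e$ with integers $j,e$ and $|j|<2^p$. We assume $p\ge5$ and put $u=2^{-p}$. Rounding to nearest, with ties to even, is written $\mathrm{fl}$. If $2^E\le|x|<2^{E+1}$ then $\mathrm{ulp}(x)=2^{E-p+1}$, and $\mathrm{ulp}(0)=0$. A *faithful rounding* of a real $S$ is the largest float $\le S$ or the smallest float $\ge S$. In particular, it has the sign of $S$ and vanishes only if $S$ does.

Exponents are unbounded. Our upper bounds for summation also hold in IEEE formats when no overflow occurs, because gradual underflow adds no error to a sum. Logarithms are binary, and all implied constants are absolute.

**A baseline.** Large summands may cancel in pairs at many different scales, and an accurate algorithm must in effect find every pair. Goodrich and Eldawy [4] made this observation through a reduction from set equality. The Appendix gives a direct proof for rounded operations, together with all other proofs.

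**Theorem 1** *Consider a program whose steps are additions, subtractions and comparisons of floats, with copying, negation and branching free. If it returns a faithful rounding of every sum of $n$ floats, then it takes at least $\log_3(\lfloor n/2\rfloor!)=\Omega(n\log n)$ steps in the worst case.*

## 4 Two-Sum Networks

Two-Sum maps floats $x,x'$ to the floats $s=\mathrm{fl}(x+x')$ and $e=x+x'-s$, using six additions and subtractions [6]. A *network* on wires $1,\dots,n$ is a fixed list of gates $(i,j)$ with $i<j$. Each gate applies Two-Sum and writes $s$ to wire $i$ and $e$ to wire $j$. The *depth* is the number of layers of disjoint gates. A network also acts on fewer wires: trailing zeros stay zero, so their gates can be deleted.

Every network preserves the exact sum $S$ of its inputs. For outputs $y_1,\dots,y_n$, write
$$R_k=S-y_1-\dots-y_k,\qquad R_0=S.$$
An **$(n,m)$-network with tolerance $\delta$** is a network on $n$ wires such that, for every $p\ge5$, every input and every $k\le m$,
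$$y_k=\mathrm{fl}\big(R_{k-1}(1+\eta_k)\big)\quad\text{for some }|\eta_k|\le\delta u^2.\tag{1}$$
A perturbation of order $u^2$ is unavoidable. Every gate leaves $(1,u,u^2)$ unchanged, although the sum rounds to $1+2u$.

**Lemma 1** *Suppose (1) holds with $\delta\le7$. For $k\le m$, the output $y_k$ is a faithful rounding of $R_{k-1}$, and*
$$|R_k|\le(\tfrac12+8u)\,\mathrm{ulp}(y_k),\qquad |R_k|\le(u+8u^2)^k|S|.$$
*For $k<m$, also $|y_{k+1}|\le(\frac12+8u)\,\mathrm{ulp}(y_k)$, so the components do not overlap.*

**The quadratic network.** A *sweep* of wires $i,\dots,j$ is the list of gates $(j-1,j),(j-2,j-1),\dots,(i,i+1)$. The network **Sweeps**$(n)$ first sweeps wires $1,\dots,j$ for $j=2,\dots,n$. Then, for $i=1,\dots,n-1$, it sweeps wires $i,\dots,n$ twice. The next lemma follows readily from Shewchuk's work.

**Lemma 2** *Sweeps$(n)$ is an $(n,n)$-network with tolerance $6$ and $3n(n-1)/2$ gates.*

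Networks obey two lower bounds besides Theorem 1.

**Theorem 2** *(a) An $(n,m)$-network with tolerance $7$ has depth at least $\min(m,n-1)$.*

*(b) A network whose first $m$ outputs satisfy (1) with $\delta=7$ whenever its input consists of two ordered, non-overlapping $m$-component expansions has $\Omega(m\log m)$ gates.*

## 5 Computing with Two-Sum Networks

Our main result nearly matches all of these bounds.

**Theorem 3** *For all $n\ge2$ and $1\le m\le n$, there is an $(n,m)$-network with tolerance $7$ that has*
$$O(n\log n+m\log^2m)\ \text{ gates and depth }\ O(m+\log^4n).$$

Taking $m=1$ gives faithful summation with $O(n\log n)$ additions and subtractions. Taking $m=n$ converts arbitrary floats into an exact, ordered, non-overlapping expansion with $O(n\log^2n)$ gates. A product of two floats splits exactly into two floats without branches [16], so faithful dot products also cost $O(n\log n)$ operations.

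On floats of very different sizes, a gate acts as a comparator of magnitudes. Nevertheless, a sorting network is not enough. The sorting network $(1,2),(2,3),(1,2)$ maps $(1,u^2,-1)$ to $(0,0,u^2)$. The exact addition in the last gate acts as a fault.

Such faults are also progress, because each removes a nonzero value. We build a network in which every fault does only a bounded amount of damage. Either many values disappear, or the network sorts well enough to bring most redundant values together, where Sweeps removes them.

**Separators.** Regard gates for the moment as comparators, which send the larger value to the smaller index. Let $L\ge4$ be a power of two. An *$\varepsilon$-separator* on $L$ wires has the following property for every power of two $g$ with $\max(1,L/512)\le g\le L/2$. On a zero-one input with $k\le g$ ones, at most $\varepsilon k$ ones end outside the first $g$ wires. The same holds for zeros and the last $g$ wires. Separators of depth $O(\min(\varepsilon^{-2},\log L))$ exist by Lemma 3 in the Appendix.

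**Blocks and ports.** Let $N=2^\nu$, and arrange the dyadic intervals of wires, called *blocks*, in a binary tree. A block $v$ at tree depth $i$ has size $M=N/2^i$. Its children are its first half $v^+$ and its second half $v^-$. Put
$$\rho=\frac1{16},\qquad \varepsilon_a=\frac{\rho^2}{(a+2)(a+3)}\quad(a\ge-1),\qquad\text{so that}\quad\sum_{a\ge-1}\varepsilon_a=\rho^2.$$

The network runs in waves. In wave $T$, the block $v$ has *age* $a=T-2i$ and *capacity* $c=\rho^{\max(a,0)}M/4$. It is *active* if $a\ge-1$ and $c\ge1$. Its $4c$ *ports* are then the first $c$ and the last $c$ wires of each child, in their natural order.

> **Algorithm 1: Waves$(N)$**
>
> **for** $T=0$ to $3\nu$ **do**
> &emsp;**for** $i=\nu$ down to $0$ **do**
> &emsp;&emsp;in parallel, apply an $\varepsilon_{T-2i}$-separator to the ports of each active block of tree depth $i$

The next two algorithms use large absolute constants $K$, $B$ and $N_0$, chosen in the Appendix. Here $N_0\ge B\ge512$ are powers of two. Every comparator is implemented by a Two-Sum gate.

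> **Algorithm 2: Concentrate$(N)$**
>
> **repeat** $K$ times
> &emsp;apply **Waves**$(N)$
> &emsp;apply **Sweeps**$(B)$ to each block of size $B$
> apply the AKS sorting network to all $N$ wires

If the sum has a short approximate expansion, this network moves everything significant into half of the wires. It does so for every accuracy $\tau$ at once.

**Theorem 4** *For $N\ge B$, Concentrate$(N)$ has $O(N\log N)$ gates and depth $D=O(\log^3N)$. Let $\tau>0$, and suppose the sum of the inputs is within $\tau$ of a sum of at most $N/256$ floats. Then each of the last $N/2$ outputs has magnitude at most $2^D\tau$.*

The factor $2^D$ is harmless, since $N/512$ further components improve an approximation by a factor $u^{N/512}$. We can therefore extract components from the first half alone.

> **Algorithm 3: Distill$(N)$**
>
> **if** $N=N_0$ **then** apply **Sweeps**$(N)$ and stop
> let $G$ be **Concentrate**$(N)$ followed by **Distill**$(N/2)$ on the first half
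> apply $G$ to wires $1,\dots,N$
> apply $G$ to wires $N/512+1,\dots,N$

Distill$(N)$ yields $N/256$ components. The network of Theorem 3 applies Concentrate repeatedly, halving the number of wires until $O(m)$ remain, and then applies Distill.

## 6 Learning using Two-Sum Networks

In the upper-half space $\{\boldsymbol x\in\mathbb R^d:x_d>0\}$, with origin $\boldsymbol O=(0,\dots,0,1)$,
$$\mathrm{dist}(\boldsymbol x,\boldsymbol y)=2\operatorname{arsinh}\frac{\|\boldsymbol x-\boldsymbol y\|}{2\sqrt{x_dy_d}}.\tag{2}$$
As in [19], the height is one float and every other coordinate is a sum of $m\ge2$ floats. Assume that $du\le1$, and that products, quotients, square roots and $\operatorname{arsinh}$ are faithfully rounded.

**Theorem 5** *(a) A fixed sequence of $O(dm\log m)$ operations computes the distance between any two stored points with relative error $O(du)$.*

*(b) Add $b$ float increments exactly to each of the first $d-1$ coordinates of a stored point, obtaining $\boldsymbol z$. Using $O((m+b)\log(m+b)+m\log^2m)$ gates per coordinate, a network computes a stored point $\tilde{\boldsymbol z}$ with*
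$$\mathrm{dist}(\boldsymbol z,\tilde{\boldsymbol z})\le(u+8u^2)^m\sinh\mathrm{dist}(\boldsymbol z,\boldsymbol O).$$

Part (a) holds at every radius and does not require normalized inputs. In part (b), the error of accumulating a batch of updates stays below $u$ out to radius about $(m-1)\ln(1/u)$, even if the updates cancel. This matches the order of the radius that [19] obtains for storage. Errors in the increments themselves are a separate matter.

**Limitations.** The constants in our construction are very large, so Sweeps and the networks of [21] are preferable for a few components. Our lower bounds concern formats whose exponent range may grow with $n$. In one fixed format, a long accumulator sums in linear time. Finally, our non-overlap constant is $\frac12+8u$, slightly weaker than the value $\frac12$ used in [20].

## 7 Conclusion

We showed that $\Theta(n\log n)$ additions and subtractions are necessary and sufficient for faithful summation, so comparisons and branches save at most a constant factor. Complete renormalization takes $O(n\log^2n)$ Two-Sum gates. Whether the second logarithm is necessary remains open, as does the design of subquadratic networks of practical size.

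# Appendix: Proofs of Theorems

We use the following standard facts.

- Rounding is monotone, and $|\mathrm{fl}(t)-t|\le\min\big(u|t|,\frac12\mathrm{ulp}(\mathrm{fl}(t))\big)$.
- A nonzero float $x$ is a multiple of $\mathrm{ulp}(x)$, and $\mathrm{ulp}(x)>u|x|$. Also $\mathrm{fl}(x(1+\eta))=x$ when $|\eta|<u/2$.
- Rounding a multiple of a power of two gives a multiple of that power.
- The difference of two floats of the same sign that are within a factor of two is a float (Sterbenz's lemma).

## A The Accuracy Condition and the Quadratic Network

*Proof of Lemma 1.* Let $f$ be a float with $R_{k-1}\le f$. Since $7u^2<u/2$, monotonicity gives $y_k\le\mathrm{fl}(f(1+\eta_k))=f$. The reverse inequality is symmetric, so $y_k$ is faithful.

Put $t=R_{k-1}(1+\eta_k)$. Then $|t|\le\mathrm{ulp}(y_k)/u$, so
$$|R_k|\le|t-y_k|+7u^2|R_{k-1}|\le\Big(\frac12+\frac{7u}{1-7u^2}\Big)\mathrm{ulp}(y_k)\le(\tfrac12+8u)\,\mathrm{ulp}(y_k).$$
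The right side is a float, so it also bounds $|y_{k+1}|$ by faithfulness. Using $|t-y_k|\le u|t|$ instead gives $|R_k|\le(u+8u^2)|R_{k-1}|$. $\square$

*Proof of Lemma 2.* Let $\mathrm{lsb}(x)$ be the largest power of two dividing $x\ne0$. Call a list *nonadjacent* if $|x_j|<\mathrm{lsb}(x_i)/2$ whenever $i<j$ and $x_i\ne0$. Zeros may occur anywhere.

A sweep is Shewchuk's Grow-Expansion. By [16, Theorem 10], valid for $p\ge3$ with ties to even, sweeping a nonadjacent list followed by one arbitrary float produces a nonadjacent list. Hence the first phase of Sweeps produces a nonadjacent list, and each later sweep keeps its own wires nonadjacent.

We claim that sweeping a nonadjacent list with sum $X$ leaves a first entry $Q$ with
$$|Q-X|\le2.4u|X|.\tag{3}$$
Zeros do not affect $Q$, so delete them. Let $\lambda_j=\mathrm{lsb}(x_j)$. Then $\lambda_{j+1}\le\lambda_j/4$ and $|x_{j+1}|+\lambda_{j+1}\le\lambda_j/2$. By induction from the end of the list, both the exact sum and the computed sum of the entries after $x_j$ have magnitude at most $\lambda_j/2$. In particular, $|X|\ge\lambda_1/2$.

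The rounding errors before the last gate total at most $u\sum_j\lambda_j/2\le\frac43u|X|$. The last error is at most $u(1+\frac43u)|X|$. Since $u\le1/32$, this proves (3).

In the next sweep, the entries after $Q$ have sum $X-Q$. By (3), their computed sum errs by at most $2.4u|X-Q|\le6u^2|X|$. The last gate therefore produces $\mathrm{fl}(X(1+\eta))$ with $|\eta|\le6u^2$. Apply this to wires $i,\dots,n$, whose sum is $R_{i-1}$, for each $i$. The last wire holds $R_{n-1}$ exactly. $\square$

## B Lower Bounds

*Proof of Theorem 1.* Suppose the program takes at most $t$ steps. Put $k=\lfloor n/2\rfloor$ and $L=t+p+2$. For integer keys $\kappa_1,\dots,\kappa_{2k}$, use the inputs $2^{L\kappa_i}$ for $i\le k$ and $-2^{L\kappa_i}$ for $i>k$, with one zero if $n$ is odd.

After $s$ steps, every value has the form $c2^{L\kappa_j}$ for an integer $|c|\le2^s$. Indeed, adding nonzero values with different keys returns the one with the larger key, and adding values with equal keys rounds the sum of their coefficients. Thus the pair $(c,j)$ produced by a step, or the outcome of a comparison, is determined by the operands' pairs and one three-way comparison of keys. There are at most $3^t$ sequences of such outcomes.

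For a permutation $\pi$, take $\kappa_i=2i$ and $\kappa_{k+i}=2\pi(i)$. The sum is zero, so the output is zero. Suppose $\pi\ne\sigma$ give the same sequence of outcomes. The average of their key vectors then gives that sequence too, and hence output zero. But its sum is
$$\tfrac12\sum_i\big(2^{L\pi(i)}-2^{L\sigma(i)}\big)^2>0,$$
a contradiction. Therefore $3^t\ge k!$. $\square$

*Proof of Theorem 2.* (a) Let $g_i=(u/2)^{i-1}$. Take $x_1=g_1$ and $x_i=g_{i-1}/4+g_i$ for $i\ge2$, so that $\mathrm{ulp}(x_i)=g_i$ for $i\ge2$. Define state $j$ to be
$$\big(\tfrac54g_1,\dots,\tfrac54g_{j-1},\ g_j,\ x_{j+1},\dots,x_n\big).$$
The input is state $1$. In state $j$, for each pair of wires other than $(j,j+1)$, the later value is positive and below half an ulp of the earlier one. Gates on these pairs do nothing. The gate $(j,j+1)$ produces state $j+1$.

Thus each layer raises $j$ by at most one. If the final state has $j\le\min(m,n-1)$, then $y_j=g_j$ while $R_{j-1}>\frac54g_j$. This contradicts faithfulness.

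(b) Give each expansion $\lfloor m/2\rfloor$ nonzero components, all distinct powers of $2^{p+2}$, followed by zeros. Every gate acts as a comparator, and faithfulness forces the nonzero values to emerge in order. Gates involving the known zeros only relabel wires. We obtain a comparator network that merges two sorted lists of length $\lfloor m/2\rfloor$. By Floyd's theorem [6, Vol. 3, §5.3.4, Theorem F], such a network has $\Omega(m\log m)$ comparators. $\square$

## C Waves as a Comparator Network

In this section gates are comparators. A comparator never increases the Hamming distance between two zero-one vectors. Consequently, overwriting $f$ values at any moments of a zero-one run changes at most $f$ outputs.

**Lemma 3** *For $0<\varepsilon<1$, there are $\varepsilon$-separators on $L$ wires of depth $O(\min(\varepsilon^{-2},\log L))$.*

*Proof.* A sorting network is a separator, and sorting networks of depth $O(\log L)$ exist [1].

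For the other bound we recall the usual construction of halvers. On $2h$ wires, apply $r=\lceil4/\alpha^2\rceil$ independent random perfect matchings between the two halves, where $\alpha=\varepsilon/9$. Values in the first half never decrease, and values in the second never increase.

Suppose $k\le h$ ones end on a set $X$, with more than $\alpha k$ of them in the second half. Every neighbor of those wires then lies in the part of $X$ in the first half. For fixed $X$, this has probability at most
$$\big((1-\alpha)k/h\big)^{\alpha kr}\le(k/h)^ke^{-4k}.$$
There are at most $(2eh/k)^k$ sets $X$, and $\sum_{k\ge1}(2e^{-3})^k<1/2$. The same bound holds for zeros. So some choice of matchings misplaces at most $\alpha k$ of any $k\le h$ ones or zeros.

Apply such a halver to all wires, then to each half, and so on, for nine rounds or until single wires remain. Each round loses at most $\alpha k$ of the values in question. $\square$

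We record two consequences of the definition of capacity.

- **(C1)** If a block is active and has age at least $1$, its children are active. Its capacity is $2\rho$ times theirs at age $1$, and $2\rho^2$ times theirs at later ages.
- **(C2)** Let $v$ have age at least $0$ and capacity $c$. Capacities fall by a factor $2\rho^2$ at each step from $v$ towards the root. Within $v$, the proper ancestors of $v$ touch only the first and last $2\rho^2c$ wires, which are ports of $v$. If $v$ is inactive, so are its ancestors.

**Lemma 4** *Suppose a block $z$ and its parent are active in some wave, and the parent has capacity $g$. If $z$ starts the wave with $k\le g$ ones, then after its separator at most $\rho^2k$ ones lie outside its first $g$ wires. The same holds for zeros and the last $g$ wires.*

*Proof.* Let $z$ have age $a$ and capacity $c$. We prove the bound $(\varepsilon_{-1}+\dots+\varepsilon_a)k$ by induction on $a$.

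If $a\le0$, every wire of $z$ is a port. Otherwise, each child holds at most $g\le c$ ones. By induction, all but $(\varepsilon_{-1}+\dots+\varepsilon_{a-2})k$ ones reach the ports of $z$.

By (C1), $4c/512\le g\le c$. The separator of $z$ therefore sends all but $\varepsilon_ak$ of the ones on its ports to its first $g$ ports. These are the first $g$ wires of $z$. $\square$

**Lemma 5** *Let $v$ have size $M$, put $c_a=\rho^aM/4$, and let $A\ge0$ satisfy $c_A\ge1$. Place real keys on $v$, and run the separators of $v$ and its descendants through the waves in which $v$ has age $0,\dots,A$. Suppose at most $5\rho^2c_a$ overwrites of keys occur during the wave of age $a$. Then there is a number $\theta$ such that, at the end, all but $c_{A+1}$ keys in $v^+$ are at least $\theta$, and all but $c_{A+1}$ keys in $v^-$ are at most $\theta$.*

*Proof.* Break ties among all keys that ever occur by a fixed order. Let $\theta$ be the $(M/2)$-th largest final key. Replace keys at least $\theta$ in this order by ones, and the others by zeros. There are $M/2$ ones at the end. At the start of the wave of age $a$, their number therefore differs from $M/2$ by at most
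$$\sum_{a'\ge a}5\rho^2c_{a'}\le6\rho^2c_a.$$

We show by induction that this wave ends with at most $c_{a+1}$ ones in $v^-$ and at most $c_{a+1}$ zeros in $v^+$. Write $c=c_a$, and first run the wave without its overwrites.

Just before the separator of $v$, at most $\rho^2c$ ones of $v^-$ and at most $\rho^2c$ zeros of $v^+$ lie outside the ports. For $a=0$ this holds because all wires are ports. For $a\ge1$ it follows from the induction hypothesis and Lemma 4.

Each child has $M/2-2c$ wires that are not ports of $v$. Hence the number of ones on the $4c$ ports is within $7\rho^2c$ of $2c$. Change any ones in excess of $2c$ to zeros and use the separator property with $g=2c$. By the Hamming bound, at most $2\varepsilon_ac+7\rho^2c\le9\rho^2c$ ones end on the ports in $v^-$.

Thus $v^-$ holds at most $10\rho^2c$ ones. Restoring the overwrites gives at most $15\rho^2c\le\rho c=c_{a+1}$. The argument for zeros is symmetric. $\square$

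**Lemma 6** *Waves$(N)$ has $O(N\log N)$ gates and depth $O(\log^3N)$. For a block $v$ of size $M\ge4$, the number $D_v$ of layers from the start of its wave of age $0$ to the end of Waves is $O(\log^6M)$.*

*Proof.* A separator used at age $a$ has depth $O((a+3)^4)$. A block of size $M$ therefore contributes
$$O\Big(M\sum_{a\ge-1}\rho^{\max(a,0)}(a+3)^4\Big)=O(M)$$
gates, which gives the size bound. There are $O(\nu)$ waves, each with $O(\nu)$ stages of depth $O(\nu)$, which gives the depth bound.

Let $\mu=\log M$, and let $v$ have tree depth $i=\nu-\mu$. In a wave $T\ge2i$, a block of age $a\ge0$ has size at most $2^{\mu+a/2}$. If it is active, then $16^a\le2^{\mu+a/2}$, so $a\le\mu$. Each such wave therefore has depth $O(\mu^5)$. An active block also requires $T\le2\nu+\mu=2i+3\mu$, so only $O(\mu)$ of these waves are nonempty. $\square$

## D Proof of Theorem 4

### D.1 Weights

For $\tau>0$, let the *weight* $w_\tau(X)$ be the least number of floats whose sum is within $\tau$ of $X$. It does not increase with $\tau$, and adding a float to $X$ changes it by at most one. Repeatedly rounding the remainder shows that
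$$w_{u^j\tau}(X)\le w_\tau(X)+j.\tag{4}$$
In particular, $w_\tau(X\pm Y)\le w_\tau(X)+w_\tau(Y)+1$.

**Lemma 7** *If Sweeps is applied to floats with sum $S$, at most $24\,w_\tau(S)$ outputs exceed $8\tau$ in magnitude.*

*Proof.* For each nonzero $y_k$, let $q_k$ be the power of two with $\frac38q_k<|R_{k-1}|\le\frac34q_k$. Lemmas 1 and 2 give $|y_k|\le\frac34q_k$ and $|R_k|\le\frac34\mathrm{ulp}(y_k)$. Hence
$$q_{k+1}\le\mathrm{ulp}(y_k)\le uq_k.$$
So $y_1,\dots,y_{k-1}$ are multiples of $q_k$, and $S$ is at distance at least $q_k/4$ from $q_k\mathbb Z$.

Let $S$ be within $\tau$ of a sum of floats $z_1,\dots,z_w$, with $w=w_\tau(S)$. If $|y_k|>8\tau$, that sum is at distance at least $q_k/8$ from $q_k\mathbb Z$. Any $z_i$ with $u|z_i|\ge q_k$ is a multiple of $q_k$. Therefore
$$\frac18\le\sum_{i:\ u|z_i|<q_k}\min\Big(1,\frac{|z_i|}{q_k}\Big).$$
Sum over these $k$. For a fixed $i$, at most one $q_k$ lies in $(u|z_i|,|z_i|]$, and the larger $q_k$ contribute at most $1/(1-u)\le2$. So the number of such $k$ is at most $8\cdot3w$. $\square$

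Weights are nearly additive when two sums occupy nearly disjoint ranges of bits.

**Lemma 8** *Let $X^+$ and $X^-$ be sums of floats, with at most $M\ge2$ terms in total. Let $D\ge1$ be an integer and $\theta$ a real number. Suppose each term $x$ of $X^+$ has $\max(|x|,\tau)\ge2^{\theta-pD}$, and each term $x$ of $X^-$ has $|x|\le2^{\theta+pD}$. Then*
$$w_\tau(X^+)+w_\tau(X^-)\le w_\tau(X^++X^-)+O(D+\log M).$$

*Proof.* Suppose first that $2^{\theta-pD}\le\tau$. Then $|X^-|\le Mu^{-2D}\tau$, so $w_\tau(X^-)=O(D+\log M)$ by (4). The claim follows from $w_\tau(X^+)\le w_\tau(X^++X^-)+w_\tau(X^-)+1$.

Otherwise, let $q$ be the largest power of two not exceeding $u2^{\theta-pD}$. Every term of $X^+$ is a multiple of $q$. Choose $w_\tau(X^++X^-)\le M$ floats that approximate $X^++X^-$ within $\tau$. Let $Z$ be the sum of those that are multiples of $q$, and $Z'$ the sum of the others, each of which is smaller than $q/u$ in magnitude. Thus $X^++X^-=Z+Z'+\xi$ with $|\xi|\le\tau$.

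The number $G=X^+-Z=Z'+\xi-X^-$ is a multiple of $q$, and
$$|G|\le3M2^{\theta+pD}\le6M\,2^{p(2D+1)}q.$$
Writing $|G|/q$ in base $2^p$ expresses $G$ as a sum of $O(D+\log M)$ floats. The identities $X^+=Z+G$ and $X^-=Z'-G+\xi$ finish the proof. $\square$

### D.2 Two-Sum gates as faulty comparators

Fix $\tau>0$ and a run of any network. After $t$ layers, put $\tau_t=2^t\tau$. Call a value $x$ *large* if $|x|>\tau_t$, and define its *level* to be $\log\max(|x|,\tau_t)$. A gate is a *collapse* if both inputs are large and its error output is zero.

**Lemma 9** *(a) The sum output of a gate is large only if some input is large. The error output is large only if both inputs are large. Hence the number of large values never increases, and each collapse lowers it.*

*(b) At a gate that is not a collapse, the levels of the sum and the error are within $p$ of the larger and the smaller input level, respectively. The level of an idle wire changes by at most $1$ per layer.*

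*Proof.* Let the inputs satisfy $|x|\ge|x'|$. Then $|s|\le2|x|$. Also $|e|\le|x'|$, because $s$ is at least as close to $x+x'$ as $x$ is. This proves (a) and the upper bounds in (b).

If $e\ne0$, then $e$ is a multiple of $\mathrm{ulp}(x')$, so $|e|>u|x'|$. In this case $|s|\ge|x|/2$, since otherwise Sterbenz's lemma would make the addition exact.

If $e=0$ and the gate is not a collapse, then $|x'|\le\tau_t$, and the smaller level rises by exactly $1$. Moreover, either $|x|\le2\tau_t$ or $|s|\ge|x|/2$. The lower bounds follow in each case. The statement about idle wires is immediate. $\square$

### D.3 Each collapse does bounded damage

**Lemma 10** *Run Waves$(N)$ on floats with sum $S$, and suppose $J$ collapses occur. Let $\tau'$ be the final threshold, and let $S_v$ be the final sum in block $v$. Then*
$$\sum_{|v|=B}w_{\tau'}(S_v)\le w_{\tau'}(S)+96\rho^{-2}J+O\Big(\frac{N\log^6B}{B}\Big),$$
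*where the implied constant does not depend on $B$.*

*Proof.* Write $w=w_{\tau'}$ and
$$\mathrm{def}(v)=w(S_{v^+})+w(S_{v^-})-w(S_v).$$
The left side of the lemma equals $w(S)+\sum_{|v|>B}\mathrm{def}(v)$.

Fix $v$ of size $M>B$, and put $c_a=\rho^aM/4$. Let $a_v$ be the first age $a\ge0$ at which one of the following holds:

1. $c_a<1$;
2. $c_a\ge1$, and the separators of $v$ and its descendants contain more than $\rho^2c_a/2$ collapses in that wave.

In the second case we say that $v$ *fails* in that wave. Put $\gamma_v=c_{a_v}$. We first show that
$$\mathrm{def}(v)\le24\gamma_v+O(\log^6M).\tag{5}$$
If $a_v=0$, then $\mathrm{def}(v)\le M=4\gamma_v$. So assume $a_v\ge1$.

**Before age $a_v$.** At the start of the wave of age $0$, give each wire of $v$ its level as a key. Move the keys by treating the gates of $v$ and its descendants as comparators. After a collapse at one of these gates, overwrite its two keys with the true levels. At the end of each wave, do the same on the wires of $v$ touched by its proper ancestors.

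By (C2), the wave of age $a<a_v$ has at most $\rho^2c_a+4\rho^2c_a$ overwrites. Maximum and minimum are $1$-Lipschitz in the supremum norm. Hence, by Lemma 9(b), every key is within $pD_v$ of the true level of its wire at the end of each wave.

Apply Lemma 5 with $A=a_v-1$. At the end of that wave, all but $\gamma_v$ values in $v^+$ have level at least $\theta-pD_v$. All but $\gamma_v$ values in $v^-$ have level at most $\theta+pD_v$. Let $X^+$ and $X^-$ be the sums of these non-exceptional values. The threshold at that time is at most $\tau'$, so Lemmas 8 and 6 give
$$w(X^+)+w(X^-)\le w(X^++X^-)+O(\log^6M).$$

**From age $a_v$ on.** The sum in a child of $v$ is changed only by the separators of $v$ and its ancestors. In the wave of age $a$, these act after all descendants of $v$. By (C2), they touch at most $2c_a$ wires of each child. So they change the child's sum by a sum of at most $4c_a$ floats, namely the new values minus the old ones.

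It follows that $S_{v^\pm}-X^\pm$ is a sum of at most
$$\gamma_v+4\sum_{a\ge a_v}c_a\le6\gamma_v$$
floats. Passing from $X^\pm$ to $S_{v^\pm}$ changes the three weights by at most $6\gamma_v$, $6\gamma_v$ and $12\gamma_v$. This proves (5).

**Summing over blocks.** Let $J_T$ be the number of collapses in wave $T$. Among the blocks that fail in wave $T$, the minimal ones under inclusion are disjoint. Their capacities therefore total at most $2\rho^{-2}J_T$.

Every other block that fails in wave $T$ is an ancestor of a minimal one. By (C2), the capacities of all proper ancestors of such a block total less than its own capacity. Summing over $T$ gives
$$\sum_{v\text{ fails}}\gamma_v\le4\rho^{-2}J.$$

Blocks that do not fail have $\gamma_v<1$. Finally, there are $N/2^\mu$ blocks of size $2^\mu$, and
$$\sum_{\mu>\log B}N2^{-\mu}\mu^6=O\Big(\frac{N\log^6B}{B}\Big).$$
Summing (5) proves the lemma. $\square$

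### D.4 Completing the proof

Choose $B\ge512$ so that $24$ times the last term in Lemma 10 is at most $N/8$. Put $C=24\cdot96\rho^{-2}$.

Consider one of the $K$ repetitions in Concentrate. Let $\ell$ and $\ell'$ be the numbers of large values before and after it. Thresholds only grow, so $S$ has weight at most $N/256$ throughout. By Lemma 9(a), Waves has $J\le\ell-\ell'$ collapses in this repetition.

Sweeps$(B)$ has at least three layers, so the threshold after it is at least $8\tau'$. Lemmas 7 and 10 give
$$\ell'\le\frac{24N}{256}+C(\ell-\ell')+\frac N8\le\frac N4+C(\ell-\ell').$$
Equivalently,
$$\ell'-\frac N4\le\frac C{C+1}\Big(\ell-\frac N4\Big).$$
Choose $K$ with $(C/(C+1))^K\le1/3$. After $K$ repetitions, at most $N/2$ values are large.

Mark these values by ones and the others by zeros, and run the final sorting network on the marks. By Lemma 9(a) and induction on layers, every large value lies on a wire marked one. At the end, the last $N/2$ wires are marked zero, so their values have magnitude at most $2^D\tau$. The size and depth bounds follow from Lemma 6 and [1]. $\square$

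## E Proofs of Theorems 3 and 5

Let $D(N)=O(\log^3N)$ be the depth of Concentrate$(N)$. Choose $N_0\ge B$ so that, for all powers of two $N\ge N_0$,
$$N^2\,2^{D(N)}\le2^{N/512-2}.\tag{6}$$

**Lemma 11** *Let $N>N_0$ be a power of two and $m\le N/512$. Apply Concentrate$(N)$, and then apply an $(N/2,m)$-network with tolerance $\delta\le7$ to the first half. The result is an $(N,m)$-network with tolerance $\delta+1/N$.*

*Proof.* Let $\Delta$ be the sum of the last $N/2$ outputs, and fix $k\le m$. The number $S$ is within $|R_{k-1}|$ of a sum of $k-1$ floats. Rounding the remainder $N/512$ more times shows that $S$ is within $u^{N/512}|R_{k-1}|$ of a sum of at most $N/256$ floats.

Theorem 4 therefore applies to every $\tau>u^{N/512}|R_{k-1}|$. Taking the infimum and using (6),
$$|\Delta|\le\frac N2\,2^{D(N)}u^{N/512}|R_{k-1}|\le\frac{u^2}{2N}|R_{k-1}|.$$
The smaller network returns $y_k=\mathrm{fl}\big((R_{k-1}-\Delta)(1+\eta)\big)$ with $|\eta|\le\delta u^2$. The argument of $\mathrm{fl}$ differs from $R_{k-1}$ by at most $(\delta+1/N)u^2|R_{k-1}|$. $\square$

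*Proof of Theorem 3.* We claim that Distill$(N)$ is an $(N,N/256)$-network with tolerance
$$\delta_N=6+\sum_{N_0<2^j\le N}2^{-j}<7.$$
For $N=N_0$ this follows from Lemma 2. For larger $N$, induction and Lemma 11 show that $G$ in Algorithm 3 is an $(N,N/512)$-network with tolerance $\delta_N$. After its first application, the remaining wires sum exactly to $R_{N/512}$. Its second application thus produces the next $N/512$ components with the same tolerance, proving the claim.

The size and depth of Distill satisfy
$$\mathrm{size}(N)\le2\,\mathrm{size}(N/2)+O(N\log N),\qquad \mathrm{depth}(N)\le2\,\mathrm{depth}(N/2)+O(\log^3N).$$
They are therefore $O(N\log^2N)$ and $O(N)$.

Given $n$ and $m$, let $N_1$ be the least power of two that is at least $\max(N_0,256m)$. Start with Distill$(N_1)$. While there are fewer than $n$ wires, double their number using Lemma 11. The tolerance on $N$ wires remains $\delta_N<7$. The added copies of Concentrate have $O(n\log n)$ gates and depth $O(\log^4n)$ in total. Deleting the wires beyond the $n$-th gives the required network. $\square$

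*Proof of Theorem 5.* (a) For $i<d$, the difference $x_i-y_i$ is a sum of $2m$ floats. A $(2m,1)$-network computes it with relative error at most $2u$, by Theorem 3 and Lemma 1. One subtraction does the same for the heights.

The argument of $\operatorname{arsinh}$ in (2) is then formed by products, quotients, square roots and a sum of $d$ nonnegative terms. It has relative error $O(du)$. Since $\operatorname{arsinh}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, it does not amplify relative errors.

(b) Apply an $(m+b,m)$-network to each of the first $d-1$ coordinates and keep its first $m$ outputs. Let $h$ be the Euclidean norm of those coordinates of $\boldsymbol z$. By Lemma 1 and (2),
$$\mathrm{dist}(\boldsymbol z,\tilde{\boldsymbol z})\le\frac{\|\boldsymbol z-\tilde{\boldsymbol z}\|}{z_d}\le(u+8u^2)^m\frac h{z_d}.$$
With $r=\mathrm{dist}(\boldsymbol z,\boldsymbol O)$, we have $2z_d\cosh r=h^2+z_d^2+1$. Hence
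$$\frac{h^2}{z_d^2}=\sinh^2r-\Big(\cosh r-\frac1{z_d}\Big)^2\le\sinh^2r.\qquad\square$$
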